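# A Poisson law for the sparsity of Basis Pursuit with a matched data fidelity term

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a smooth, strictly convex norm $D$ of the residual, under the constraint that the Basis Pursuit energy is at most $\tau$. For a uniformly distributed datum, Malgouyres proved that the solution needs $k+1$ atoms with a probability of order $\tau^k$, as $\tau\to0$ in a fixed dimension. We give estimates which hold for fixed $\tau$ and are uniform in the dimension.

Assume that the datum is uniform in the unit ball of $D$, whose interior contains the constraint set. We bound this probability from both sides by explicit expressions in mixed volumes. If moreover $D^2$ has bounded second derivatives, the probability equals $e^{-\lambda}\lambda^k/k!$ up to a factor $\exp(\pm2(k+\lambda)^2/\kappa)$, whenever $k+\lambda\le\kappa/8$. Here $\lambda$ is proportional to $\tau$ and $\kappa$ is an effective dimension of the dictionary. No incoherence is assumed.

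For the Euclidean norm, and a datum which is Gaussian or uniform in the ball, we also bound the distance to a Poisson law for every $\tau$. The order of this bound is attained by a Gaussian example. The results apply to the number of constant regions produced by the anisotropic 2D total variation.

*Key words:* basis pursuit, sparse representation, Poisson approximation, mixed volumes, total variation

## 1 Introduction

Our subject is the number of atoms used by Basis Pursuit when its datum is random. Let $N\ge2$ and let $\mathcal B=(\varphi_j)$ be a finite subset of $\mathbb R^N$ whose convex hull contains $0$ in its interior. The associated energy is
$$E(u)=\min\Big\{\sum_j\alpha_j:\ \alpha_j\ge0,\ u=\sum_j\alpha_j\varphi_j\Big\}.$$
For $\tau>0$, its level set $K=\{E\le\tau\}$ is the polytope $\tau\,\mathrm{conv}(\mathcal B)$. Let $D$ be a norm, continuously differentiable away from $0$, whose unit ball $B$ is strictly convex. For every datum $u_0$, the problem
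$$(P):\qquad\text{minimize } D(u_0-w)\quad\text{under the constraint } E(w)\le\tau$$
has a unique solution $\Pi(u_0)$.

We write $\ell(u)$ for the least number of atoms in a decomposition of $u$ with non-negative coefficients. We write $d(u_0)$ for the dimension of the face of $K$ whose relative interior contains $\Pi(u_0)$. When $u_0\notin K$, the rank of $\Pi(u_0)$ in the sense of [1] is $N-d(u_0)$. For a random datum $U$ and $0\le k\le N-1$, we study
$$p_k=\mathbb P\big(U\notin K\ \text{ and }\ \ell(\Pi(U))=k+1\big).$$

The main theorem of [1] gives the order of $p_k$ as $\tau\to0$, with $N$ fixed. In that limit the solution consists of one atom with probability tending to $1$. Our purpose is to find the law of the sparsity when many atoms are used and $N$ is arbitrary. When the data fidelity term is *matched* to the data, meaning that $U$ is uniform in $B$, we show that this law is close to a Poisson law. The approximation involves the dictionary through two numbers only.

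The sections are arranged as follows.

- Section 2 recalls the estimate of [1], related work, and some facts on mixed volumes.
- Section 3 first recovers the estimate of [1], for any data norm, with an explicit remainder. For a matched data term and $K\subset\operatorname{int}B$, it then gives two-sided bounds on every $p_k$ (Theorem 2). Under a quadratic smoothness condition on $D$, these yield our main result, a Poisson law with a relative error independent of $N$ (Theorem 3).
- Section 4 treats the Euclidean norm, with uniform or Gaussian data, by another method. The error is now absolute, but the range of $\tau$ is larger (Theorem 4).
- Section 5 deduces a staircasing law for the anisotropic total variation in dimension 2.

We claim no Poisson law for data which are uniform in the ball of a norm unrelated to $D$.

## 2 Earlier estimates

For a norm $f$, let $\mathcal L_f(t)=\{f\le t\}$. The following is Theorem 3 of [1], which relies on [2] and on a curvature assumption on $D$.

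**Theorem 1 (Malgouyres).** *Let $U$ be uniform in a set $\mathcal A$ with $\mathcal L_f(\tau_1)\subset\mathcal A\subset\mathcal L_f(\tau_2)$. There are constants $C_k\ge0$ such that, as $\tau\to0$,*
$$C_k\tau^k\frac{\tau_1^{N-k}}{\operatorname{vol}\mathcal A}+o(\tau^k)\le p_k\le C_k\tau^k\frac{\tau_2^{N-k}}{\operatorname{vol}\mathcal A}+o(\tau^k).$$

Malgouyres and Nikolova [3] obtained estimates of the same type for $\ell^0$ minimization.

The law of $d(U)$ has also been studied in other settings. If $U$ is uniform in $K+tB$, it is given by the Steiner formula relative to $B$ [4,5]. In the Euclidean case this leads to the intrinsic volumes of $K$, for which concentration [6] and Poisson approximations [7] are known. There, however, the data law depends on $K$. For a cone and a centered Gaussian datum, one obtains the conic intrinsic volumes [8], and [9] proves a central limit theorem for them by Stein's method.

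For a general polyhedron, the mean of $d(U)$ is given by an integration by parts: see [10] for Gaussian data and [11] for the sphere. Bellec and Zhang [12] bound its variance in the Gaussian case. We know of no earlier Poisson law for an arbitrary polytope and a data law independent of that polytope.

We use mixed volumes as in [13, Chapters 5 and 7]. They are defined by
$$\operatorname{vol}(sK+C)=\sum_k\binom Nk s^kV(K[k],C[N-k]),$$
and they are monotone and Minkowski linear in each argument. We set
$$V_k=V(K[k],B[N-k]),\qquad\theta_k=V_{k+1}/V_k .$$
Each $\theta_k$ is positive and proportional to $\tau$. The Alexandrov–Fenchel inequalities give $\theta_0\ge\theta_1\ge\dots\ge\theta_{N-1}$. They also give, for every convex body $C$ and $m=N-k\ge1$,
$$V(K[k],C[m])\,V_k^{m-1}\le V(K[k],C,B[m-1])^m.\tag{1}$$

## 3 The Basis Pursuit regularization term

In this section, $0\le k\le N-1$ and $m=N-k$.

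### 3.1 A decomposition of the data space

The integral formula below is the polytopal case of the local Steiner formula of [4,5]. The comparison with a second body $C$ uses a subdivision of $K+C$, an idea familiar from the computation of mixed volumes of polytopes [14]. If $0\in\operatorname{int}C$, we write $\rho_C(\omega)=\max\{t:t\omega\in C\}$.

**Proposition 1.** *There is a random pair $(X,\Omega)$, with $X\in K$ and $D(\Omega)=1$, such that the law of $(X/\tau,\Omega)$ does not depend on $\tau$ and the following hold.*

*(i) For every measurable $\psi\ge0$,*
$$\int_{\{d=k\}}\psi(y)\,dy=\binom NkV_k\;\mathbb E\int_0^\infty\psi(X+t\Omega)\,mt^{m-1}dt.\tag{2}$$

*(ii) The variable $H=\langle\nabla D(\Omega),X\rangle$ equals $\max_{x\in K}\langle\nabla D(\Omega),x\rangle$.*

*(iii) For every convex body $C$ with $0\in\operatorname{int}C$,*
$$V_k\,\mathbb E\,\rho_C(\Omega)^m\le V(K[k],C[m]).\tag{3}$$

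**Proof.** Let $C$ be a convex body or $\mathbb R^N$. For a face $F$ of $K$, let $T_F$ be the cone of feasible directions of $K$ at the points of $\operatorname{relint}F$. Let $\pi_F$ be the orthogonal projection whose kernel is the direction space of $F$. Define
$$\mathcal N_F(C)=\{z\in C:\ D(z)\le D(z-v)\text{ for all }v\in T_F\text{ with }z-v\in C\}.$$
This set is Borel, because the minimum of $D$ over $C\cap(z-T_F)$ is lower semicontinuous in $z$.

By strict convexity, every $y\in K+C$ has a unique decomposition $y=x+z$, with $x\in K$ and $z\in C$, for which $D(z)$ is minimal. A local minimum is global here. So a pair with $x\in\operatorname{relint}F$ is optimal if and only if $z\in\mathcal N_F(C)$. Hence $K+C$ is the disjoint union of the cells $\operatorname{relint}F+\mathcal N_F(C)$.

The map $\pi_F$ is injective on $\mathcal N_F(C)$, since $z$ is the unique minimizer of $D$ on $C\cap(z+\ker\pi_F)$. By Fubini's theorem, the volume of a cell is the product of the volumes of $F$ and $\pi_F\mathcal N_F(C)$. Replacing $K$ by $sK$ does not change the sets $\mathcal N_F(C)$. Comparing the coefficients of $s^k$, we get, for a convex body $C$,
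$$\binom NkV(K[k],C[m])=\sum_{\dim F=k}\operatorname{vol}_k(F)\operatorname{vol}_m\big(\pi_F\mathcal N_F(C)\big).\tag{4}$$

The set $\mathcal N_F=\mathcal N_F(\mathbb R^N)$ is a cone. We have $\mathcal N_F\cap C\subset\mathcal N_F(C)$, with equality when $C=B$.

Choose a $k$-face $F$ with probability proportional to its term in (4) for $C=B$. Given $F$, choose independently $X$ uniform in $F$, and $z\in\mathcal N_F\cap B$ such that $\pi_Fz$ is uniform in $\pi_F(\mathcal N_F\cap B)$. Put $\Omega=z/D(z)$. By homogeneity, $D(z)$ is independent of $(X,\Omega)$ and has density $mt^{m-1}$ on $[0,1]$.

The decomposition for $C=\mathbb R^N$, together with homogeneity, now gives (2). In the same way,
$$\sum_{\dim F=k}\operatorname{vol}_k(F)\operatorname{vol}_m\big(\pi_F(\mathcal N_F\cap C)\big)=\binom NkV_k\,\mathbb E\,\rho_C(\Omega)^m,$$
so (3) follows from (4). Finally, $\Omega\in\mathcal N_F$ implies $\langle\nabla D(\Omega),v\rangle\le0$ for all $v\in T_F$. This gives (ii). □

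**Corollary 1.** *If $U$ has a density, then $\ell(\Pi(U))=d(U)+1$ almost surely on $\{U\notin K\}$. For $U$ as in Theorem 1, $a=\max_{\mathcal B}f$ and every $\tau>0$,*
$$C_k\tau^k\frac{(\tau_1-a\tau)_+^{m}}{\operatorname{vol}\mathcal A}\le p_k\le C_k\tau^k\frac{(\tau_2+a\tau)^{m}}{\operatorname{vol}\mathcal A},$$
*where $C_k=\binom Nk\tau^{-k}V_k\,\mathbb Ef(\Omega)^{-m}$ is positive and independent of $\tau$.*

**Proof.** The first statement is argued as in [1, Corollary 1]. On a $k$-face $F$, Carathéodory's theorem gives $\ell\le k+1$. The points with $\ell\le k$ lie in finitely many linear subspaces of dimension at most $k$. None of these contains $F$, because $0\notin\operatorname{aff}F$. So these points form a null set $Z$ of $F$, and $Z+\mathcal N_F$ is Lebesgue null.

Thus $p_k=\mathbb P(d(U)=k)$. The bounds follow from (2) and $|f(X+t\Omega)-tf(\Omega)|\le a\tau$. □

This contains Theorem 1. When $\mathcal A=B$ and $f=D$, the two bounds differ by a factor of about $e^{2m\varepsilon}$, where
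$$\varepsilon=\max_KD .$$
For small $k$ they are therefore sharp only if $N\varepsilon$ is small, and then $p_0$ is close to $1$. To go further, we must compute the first order effect of $X$ in (2).

### 3.2 Two-sided bounds for a matched data term

For $\varepsilon<1$, we measure the smoothness of $D$ at the scale of $K$ by
$$\delta=\sup\big\{D(z+x)-D(z)-\langle\nabla D(z),x\rangle:\ x\in K,\ D(z)\ge1-\varepsilon\big\}.$$
Since $\nabla D$ is uniformly continuous away from a neighborhood of $0$, we have $\delta=o(\tau)$ as $\tau\to0$. Note also that $|H|\le\varepsilon$.

**Proposition 2.** *If $\varepsilon<1$, then $\mathbb E(1-H)^m\le(1-\theta_k+\delta)^m$. Moreover, $\mathbb EH=\theta_k$ for every $\tau$.*

**Proof.** Consider the convex body $C=\{z:z+K\subset(1+\delta)B\}$, which has $0$ in its interior. We have $1-H\ge1-\varepsilon$. So Proposition 1(ii) gives, for every $x\in K$,
$$D\big((1-H)\Omega+x\big)\le1-H+\langle\nabla D(\Omega),x\rangle+\delta\le1+\delta .$$
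Hence $\rho_C(\Omega)\ge1-H$.

The inclusion $C+K\subset(1+\delta)B$ gives
$$V(K[k],C,B[m-1])\le(1+\delta)V_k-V_{k+1}.$$
By (3) and (1),
$$\mathbb E(1-H)^m\le\frac{V(K[k],C[m])}{V_k}\le\Big(\frac{V(K[k],C,B[m-1])}{V_k}\Big)^m\le(1-\theta_k+\delta)^m .$$

Jensen's inequality now gives $\mathbb EH\ge\theta_k-\delta$. Both $\mathbb EH$ and $\theta_k$ are proportional to $\tau$, while $\delta=o(\tau)$. Therefore $\mathbb EH\ge\theta_k$.

For the converse, take $C=B+sK$ with $s>0$ small. Uniformly in $(X,\Omega)$ and in $t$ near $1$, we have $D(t\Omega-sX)=t-sH+o(s)$. So $\rho_C(\Omega)\ge1+sH-o(s)$. On the other hand,
$$\frac{V(K[k],(B+sK)[m])}{V_k}=\sum_{j=0}^m\binom mj s^j\,\theta_k\cdots\theta_{k+j-1}.\tag{5}$$
The terms of order $s$ in (3) give $\mathbb EH\le\theta_k$. □

**Theorem 2.** *Let $U$ be uniform in $B$ and assume $\varepsilon<1$. For every $k\in\{0,\dots,N-1\}$,*
$$\binom Nk\theta_0\cdots\theta_{k-1}\,(1-\theta_k-\delta)_+^{N-k}\ \le\ p_k\ \le\ \binom Nk\theta_0\cdots\theta_{k-1}\,(1-\theta_k+\delta)^{N-k}.$$

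**Proof.** Let $T=\max\{t\ge0:D(X+t\Omega)\le1\}$. Since $X\in\operatorname{int}B$ and $V_0=\operatorname{vol}B$, formula (2) gives
$$p_k=\binom Nk\theta_0\cdots\theta_{k-1}\,\mathbb ET^m .$$
By convexity, $D(X+t\Omega)\ge t+H$. So $T\le1-H$, and Proposition 2 gives the upper bound.

Suppose that $t=1-H-\delta\ge0$. If $t\le1-\varepsilon$, the triangle inequality gives $D(X+t\Omega)\le1$. Otherwise, $D(X+t\Omega)\le t+H+\delta=1$. Hence $T\ge(1-H-\delta)_+$. The lower bound follows from Jensen's inequality and $\mathbb EH=\theta_k$. □

In a fixed dimension, Theorem 2 gives the next term of the expansion in Theorem 1:
$$p_k=C_k\tau^k\big(1-(N-k)\theta_k+o(\tau)\big)/\operatorname{vol}B .$$
In high dimension, its accuracy is governed by $N\delta$ instead of $N\varepsilon$.

### 3.3 The Poisson law

We now assume that there is a finite $r$ such that
$$D(z+sx)^2\le D(z)^2+2sD(z)\langle\nabla D(z),x\rangle+s^2r^2\quad\text{for all }z\ne0,\ x\in K,\ s\in\mathbb R,\tag{6}$$
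and we take the least such $r$. It exists whenever $D^2$ has bounded second derivatives. For the Euclidean norm, $r=\max_K|x|$. We define
$$\lambda=N\theta_0=N\,\mathbb E\max_{x\in K}\langle\nabla D(U),x\rangle,\qquad\kappa=\frac{N\theta_0^2}{r^2},$$
where $U$ is uniform in $B$. The number $\lambda$ is proportional to $\tau$, and $\kappa$ does not depend on $\tau$.

The next proposition reverses the Alexandrov–Fenchel inequalities. For the Euclidean ball and a symmetric body, a different reversal is due to Paouris, Pivovarov and Valettas [15].

**Proposition 3.** *Under (6), we have $\theta_0\le\varepsilon\le r$, and $\delta\le r^2/(2(1-\varepsilon))$ if $\varepsilon<1$. Moreover,*
$$\theta_k^2\ge\theta_0^2-\frac{2kr^2}{N-k}.$$

**Proof.** Proposition 2 gives $\theta_0\le\varepsilon$. Letting $z\to0$ in (6) gives $\varepsilon\le r$. The bound on $\delta$ follows from (6) and the inequality $b-a\le(b^2-a^2)/(2a)$, valid for $a>0$.

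Let $m\ge2$, let $s>0$ be small, and put $t=sH+\sqrt{1-s^2r^2}$. By (6),
$$D(t\Omega-sX)^2\le t^2-2stH+s^2r^2=1-s^2H^2\le1 .$$
So $\rho_{B+sK}(\Omega)\ge t$. By (3), Jensen's inequality and $\mathbb EH=\theta_k$, the quantity $\big(s\theta_k+\sqrt{1-s^2r^2}\big)^m$ is at most the polynomial (5).

The terms of order $0$ and $1$ agree. Those of order $2$ give
$$\theta_k(\theta_k-\theta_{k+1})\le\frac{r^2}{m-1}.$$
Since $\theta_{k+1}\le\theta_k$, we obtain $\theta_k^2-\theta_{k+1}^2\le2r^2/(N-k-1)$. Summing these inequalities proves the claim. □

**Theorem 3.** *Let $U$ be uniform in $B$ and assume (6). For every dimension, every dictionary, and all $\tau$ and $k$ such that $k+\lambda\le\kappa/8$,*
$$\exp\Big(-\frac{2(k+\lambda)^2}{\kappa}\Big)\ \le\ \frac{p_k}{e^{-\lambda}\lambda^k/k!}\ \le\ \exp\Big(\frac{2(k+\lambda)^2}{\kappa}\Big).$$

**Proof.** Proposition 3 gives $\kappa\le N$. We also have $Nr^2=\lambda^2/\kappa$, so $r\le\lambda/\kappa\le1/8$. It follows that $\varepsilon\le1/8$, $\delta\le4r^2/7$ and $k\le N/8$. For $j\le k$, Proposition 3 gives
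$$\frac{\theta_j^2}{\theta_0^2}\ge1-\frac{16j}{7\kappa}\ge e^{-4j/\kappa}.$$
We also have $1-j/N\ge e^{-2j/\kappa}$. Therefore
$$\lambda e^{-4j/\kappa}\le(N-j)\theta_j\le\lambda.\tag{7}$$
Multiplying over $j<k$, we find
$$e^{-2k^2/\kappa}\,\frac{\lambda^k}{k!}\le\binom Nk\theta_0\cdots\theta_{k-1}\le\frac{\lambda^k}{k!}.$$

It remains to estimate the last factor in Theorem 2. By (7),
$$(1-\theta_k+\delta)^{N-k}\le\exp\big(-\lambda e^{-4k/\kappa}+N\delta\big)\le\exp\Big(-\lambda+\frac{4k\lambda+\lambda^2}{\kappa}\Big).$$
For the lower bound, let $b=\theta_0+\delta$. Then $b\le15r/14<1/2$, so $\log(1-b)\ge-b-b^2$. Hence
$$(1-\theta_k-\delta)^{N-k}\ge e^{-Nb-Nb^2}\ge e^{-\lambda-2Nr^2}=e^{-\lambda-2\lambda^2/\kappa}.$$
Inserting these bounds in Theorem 2 completes the proof. □

Consider any sequence of matched models with $\kappa\to\infty$, and tune $\tau$ so that $\lambda$ stays fixed. Theorem 3 shows that the number of atoms, minus one, converges in law to the Poisson law of mean $\lambda$.

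### 3.4 Remarks

For the Euclidean norm, $\theta_0$ is the mean of the support function of $K$ on the sphere. Then $\kappa$ is the quantity in Milman's formula for the Dvoretzky dimension (see [15]). For an orthonormal basis and its opposite, $\kappa\sim2\log N$.

For the $\ell^q$ norm with $2\le q<\infty$, we have $r^2\le(q-1)\varepsilon^2$. If for instance $\mathcal B=\{-1,1\}^N$, Minkowski's inequality $\theta_0^N\ge\operatorname{vol}K/\operatorname{vol}B$ gives $\kappa\ge cN/q$, with $c>0$ absolute.

The factor $1/\kappa$ in Theorem 3 cannot be improved. To see this, let $D$ be Euclidean, let $N\ge3$, and let $\mathcal B$ be *any* symmetric dictionary of unit vectors. Let $h$ be the support function of $K$ on the sphere, and let $G$ be the mean square of its spherical gradient, so that $G=r^2-\mathbb Eh^2$. The classical formula for $V_2$ reads
$$\theta_0\theta_1=\mathbb Eh^2-\frac{G}{N-1}.$$
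The Poincaré inequality for even functions gives $\operatorname{Var}h\le G/(2N)$. Hence
$$\theta_0^2-\theta_0\theta_1=\frac G{N-1}-\operatorname{Var}h\ge\frac{G+\operatorname{Var}h}{2N}=\frac{r^2-\theta_0^2}{2N}.$$
By Theorem 2,
$$\lim_{\tau\to0}\frac{p_2}{e^{-\lambda}\lambda^2/2}=\Big(1-\frac1N\Big)\frac{\theta_1}{\theta_0}\le e^{-1/(2\kappa)} .$$

## 4 The Euclidean data fidelity term

Theorem 3 is accurate for $\lambda\ll\sqrt\kappa$. In this section $D$ is the Euclidean norm, and we reach $\lambda\ll\kappa$. We also allow a datum of the form signal plus Gaussian noise.

We write $\mathrm{Po}_t$ for the Poisson law of mean $t$, and
$$\operatorname{dist}(Y,\mathrm{Po}_t)=\sup_{Q\subset\mathbb N}|\mathbb P(Y\in Q)-\mathrm{Po}_t(Q)| .$$
We use the Chen–Stein method, and we pass through a mixed Poisson law (see [16] for both). The required identity comes from the classical fact that cofactor matrices are divergence free.

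Let $J(y)$ be the orthogonal projection onto the direction space of the face whose relative interior contains $\Pi(y)$. The map $\Pi$ is Lipschitz and piecewise affine. Almost everywhere,
$$\nabla\Pi=J,\qquad\operatorname{tr}J=d,\qquad Jy=J\Pi .$$

Consider a family $\phi_t(j)$, $j\in\mathbb N$, which is $C^1$ in $t$, and a locally Lipschitz function $\Lambda(y)$. Write $\phi=\phi_{\Lambda(y)}$ and $\Delta\phi(j)=\phi(j+1)-\phi(j)$, and set
$$M_\phi=\phi(d)(\mathrm{Id}-J)+\phi(d-1)J=\phi(d)\,\mathrm{Id}-\Delta\phi(d-1)\,J .$$
The value $\phi(-1)$ plays no role, since $J=0$ when $d=0$.

**Proposition 4.** *For every locally Lipschitz vector field $W$, in the sense of distributions,*
$$\operatorname{div}(M_\phi W)=\operatorname{tr}(M_\phi\nabla W)+\langle\nabla\Lambda,M_{\partial_t\phi}W\rangle.\tag{8}$$

**Proof.** Put $M_j=\mathbf 1_{d=j}(\mathrm{Id}-J)+\mathbf 1_{d=j+1}J$. For $s>0$, the Lipschitz map $y\mapsto y+(s-1)\Pi(y)$ has Jacobian matrix $\mathrm{Id}-J+sJ$. Its cofactor matrix is
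$$s^d(\mathrm{Id}-J)+s^{d-1}J=\sum_js^jM_j .$$
The rows of a cofactor matrix are divergence free [17, §8.1]; this extends to Lipschitz maps by mollification. Since $s$ is arbitrary, each $M_j$ is divergence free.

Thus $\operatorname{div}(M_jW')=\operatorname{tr}(M_j\nabla W')$ for every locally Lipschitz $W'$. Take $W'=\phi_\Lambda(j)W$ and sum over $j$. □

**Theorem 4.** *Let $D$ be the Euclidean norm and assume one of the following.*

*(a) $U$ is uniform in $B$, and $R=N\,\mathbb E|\Pi(U/|U|)|^2$.*

*(b) $U$ is Gaussian with mean $\mu$ and covariance $\sigma^2\mathrm{Id}$, and $R=\sigma^{-2}\,\mathbb E|\Pi(U)-\mu|^2$.*

*Let $\nu=\mathbb E\,d(U)$. There is an absolute constant $C$ such that, for every dictionary and every $\tau>0$,*
$$\operatorname{dist}\big(d(U),\mathrm{Po}_\nu\big)\le C\,\frac R\nu .$$
*The same bound holds for $\ell(\Pi(U))-1$. In case (a), if $\lambda\le\kappa$, then $\lambda-\lambda^2/(2\kappa)\le\nu\le\lambda$ and $R/\nu\le2\lambda/\kappa$.*

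**Proof.** All the constants implied by $O(\cdot)$ are absolute.

*Reduction.* Fix $Q\subset\mathbb N$. The Stein equation
$$t\,g_t(j)-j\,g_t(j-1)=\mathbf 1_Q(j)-\mathrm{Po}_t(Q)$$
has the solution
$$g_t(j)=-\int_0^1\mathbb E\,\Delta\mathbf 1_Q(Y_q+Y'_q)\,dq .$$
Here $Y_q$ is binomial with parameters $(j,1-q)$, and $Y_q'$ is independent of it with law $\mathrm{Po}_{tq}$. This is the generator form of the solution, and $|\Delta g_t|\le1/t$; see [16, Lemma 1.1.1 and Chapter 10].

If $Y$ has law $\mathrm{Po}_t$, then $\mathbb E((Y-t)^2-Y)^2=2t^2$. By the Cauchy–Schwarz inequality, the second derivative of $t\mapsto\mathbb P(i+Y\in Q)$ is therefore at most $2/t$ in absolute value, for every $i$. Its first derivative is $\mathbb E\Delta\mathbf 1_Q(i+Y)\in[-1,1]$. Consequently
$$|g_t|\le1,\qquad|\Delta g_t|\le1/t,\qquad|\partial_tg_t|\le2/t.\tag{9}$$

In each case we shall define a function $S$ of $U$ with $\mathbb ES=\nu$ and $\operatorname{Var}S\le8R$. We then set $\Lambda=\max(S,\nu/2)$. We have
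$$0\le\Lambda-S\le\frac{(S-\nu)^2}{2\nu},\qquad|\Lambda-\nu|\le|S-\nu| .$$
So $\mathbb E|\Lambda-S|=O(R/\nu)$, and Taylor's formula gives $\mathbb E\,\mathrm{Po}_\Lambda(Q)=\mathrm{Po}_\nu(Q)+O(R/\nu)$. With $g=g_\Lambda$, it thus suffices to prove
$$\mathbb E\big[\Lambda g(d)-d\,g(d-1)\big]=O(R/\nu).\tag{10}$$

*Case (b).* After translating and scaling both $K$ and $U$, we may assume $\mu=0$ and $\sigma=1$. The argument does not need $0\in K$. Let $S=\langle y,\Pi(y)\rangle$. Gaussian integration by parts gives $\mathbb ES=\nu$. Since $\nabla S=\Pi+J\Pi$, we have $|\nabla\Lambda|\le2|\Pi|$, and the Gaussian Poincaré inequality gives $\operatorname{Var}S\le4R$.

Integrate (8), with $\phi=g$ and $W=\Pi$, against the Gaussian density. This gives
$$\mathbb E\big[Sg(d)-\Delta g(d-1)|J\Pi|^2\big]=\mathbb E\big[d\,g(d-1)+\langle\nabla\Lambda,M_{\partial_tg}\Pi\rangle\big].$$
By (9) and $\Lambda\ge\nu/2$, the second term on each side is $O(R/\nu)$. Replacing $S$ by $\Lambda$ costs $O(R/\nu)$, and (10) follows.

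*Case (a).* Let $\mathbb E'$ denote the mean over the unit sphere, and let $\hat y=y/|y|$. The divergence theorem reads
$$\mathbb E\operatorname{div}W=N\,\mathbb E'\langle y,W\rangle .$$
It applies to the fields used below, since each $M_j$ is locally constant near almost every point of the sphere.

Let $S(y)=N\langle\hat y,\Pi(\hat y)\rangle$. Taking $W=\Pi$ gives $\mathbb ES=\nu$, and hence $\nu^2\le NR$. We have $|\nabla S(y)|\le2N|\Pi(\hat y)|/|y|$. The Poincaré inequality on the sphere then gives
$$\operatorname{Var}S\le\frac{4NR}{N-1}\le8R .$$

Along almost every ray, $\frac{d}{dt}|\Pi(t\hat y)|^2=2|J\Pi|^2/t\ge0$. So $|\Pi(y)|\le|\Pi(\hat y)|$ in $B$. Since $\mathbb E|y|^{-1}\le2$, we obtain
$$\mathbb E\,|\nabla\Lambda|\,|\Pi|\le4R.\tag{11}$$

The fields $\phi_\Lambda(j)\Pi$ and $\phi_\Lambda(j)y$ remain Lipschitz at $0$, because $\Lambda$ is homogeneous of degree $0$ and $|\Pi(y)|\le|y|$. Applying (8) with $\phi=g$ and $W=\Pi$, and using (9) and (11), we get
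$$\mathbb E[d\,g(d-1)]=\mathbb E'[Sg(d)]+O(R/\nu).\tag{12}$$

Next apply (8) with $\phi_t=tg_t/N$ and $W=y$. Since $\langle\nabla\Lambda,y\rangle=0$ and $Jy=J\Pi$, it gives
$$\mathbb E\big[\Lambda g(d)-d\,\Delta\phi(d-1)-\Delta\partial_t\phi(d-1)\langle\nabla\Lambda,J\Pi\rangle\big]=\mathbb E'\big[\Lambda g(d)-N\Delta\phi(d-1)|J\Pi|^2\big].$$
By (9), $|\Delta\phi|\le1/N$ and $|\partial_t\phi|\le3/N$. Hence
$$\mathbb E[\Lambda g(d)]=\mathbb E'[\Lambda g(d)]+O\big((\nu+R)/N\big).$$
This error is $O(R/\nu)$, because $\nu^2\le NR$ and $\nu\le N$. Subtracting (12) and using $\mathbb E'|\Lambda-S|=O(R/\nu)$ proves (10).

*The last statements.* In both cases the Cauchy–Schwarz inequality gives $\nu^2\le NR$. So
$$\mathbb P(U\in K)=\mathbb P(d=N)\le\nu/N\le R/\nu .$$
Corollary 1 then transfers the bound to $\ell(\Pi(U))-1$.

Finally, $\Pi(y)$ maximizes $\langle y,x\rangle-|x|^2/2$ over $x\in K$. Therefore
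$$\max_K\langle y,\cdot\rangle-r^2/2\le\langle y,\Pi(y)\rangle\le\max_K\langle y,\cdot\rangle .$$
In case (a), we average over the sphere and use $R\le Nr^2=\lambda^2/\kappa$. □

In case (b), the error is the normalized mean squared error of the estimator divided by its degrees of freedom. This order is optimal. Take $\mu=0$, $\sigma=1$, $\mathcal B=\{-1,1\}^N$ and $\tau\le1$. Then $d(U)$ is binomial with parameters $N$ and $q=\mathbb P(|U_1|<\tau)\ge\tau/3$, and $R/\nu\le9q$. When $\nu\ge1$, the lower bound of Barbour and Hall [18] gives
$$\operatorname{dist}(d(U),\mathrm{Po}_\nu)\ge\frac q{32}\ge\frac R{288\,\nu}.$$

## 5 The total variation

Section 4 of [1] leaves open a probabilistic statement on staircasing in dimension 2. We give one for the anisotropic total variation of an $n\times n$ image,
$$TV(u)=\sum_{p\sim p'}|u_p-u_{p'}|,$$
where the sum runs over pairs of horizontally or vertically adjacent pixels. We measure staircasing by the number $\operatorname{reg}(u)$ of maximal connected regions on which $u$ is constant.

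With a Euclidean data term, the solution has the same mean as the datum. We therefore work in the space of images with zero mean, whose dimension is $N=n^2-1$. In this space, $K=\{TV\le\tau\}$ is a polytope with $0$ in its interior. The previous sections apply, with the vertices of $\{TV\le1\}$ as dictionary.

**Corollary 2.** *Let $D$ be Euclidean, let $n\ge2$, and let $U$ be uniform in the unit ball of images with zero mean. There are absolute constants $c,C>0$ such that, whenever $k+\lambda\le c\log n$,*
$$\Big|\log\frac{\mathbb P\big(U\notin K,\ \operatorname{reg}(\Pi(U))=k+2\big)}{e^{-\lambda}\lambda^k/k!}\Big|\le C\,\frac{(k+\lambda)^2}{\log n}$$
*and*
$$\operatorname{dist}\big(\operatorname{reg}(\Pi(U))-2,\mathrm{Po}_\nu\big)\le\frac{C\lambda}{\log n}.$$

**Proof.** Let $TV(u)=\tau$, and suppose that $u$ is the midpoint of two elements of $K$. Equality in the triangle inequality forces both to be constant on each region of $u$. The images with this property and zero mean form a space of dimension $\operatorname{reg}(u)-1$, on which $TV$ is linear near $u$. So the smallest face containing $u$ has dimension $\operatorname{reg}(u)-2$. Hence $\operatorname{reg}(\Pi(U))=d(U)+2$ when $U\notin K$.

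By Theorems 3 and 4, it remains to show that $\kappa\ge c'\log n$.

The isoperimetric inequality in the grid [19] gives $TV(\mathbf 1_A)\ge\min(\#A,\#A^c)^{1/2}$ for every set $A$ of pixels. The right side bounds the Euclidean norm of $\mathbf 1_A$ minus its mean. By the coarea formula, $|u|\le TV(u)$ for every $u$ with zero mean. Thus $r\le\tau$.

On the other hand, $K$ contains the centered indicator of each pixel, multiplied by $\tau/4$. The expected maximum of $n^2$ independent standard Gaussian variables is of order $\sqrt{\log n}$. Therefore
$$\theta_0\ge\frac\tau4\,\mathbb E\max_p\frac{U_p}{|U|}\ge c''\tau\sqrt{\frac{\log n}N},$$
and $\kappa=N\theta_0^2/r^2\ge c'\log n$. □

In this range of $\tau$, the solution thus has about $\lambda+2$ constant regions among its $n^2$ pixels, with Poisson fluctuations. The corollary does not cover the isotropic total variation, whose level sets are not polyhedral.

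## References

[1] F. Malgouyres, Rank related properties for Basis Pursuit and total variation regularization, Signal Processing 87 (2007).

[2] F. Malgouyres, Projecting onto a polytope simplifies data distributions, Tech. Rep. 2006-1, Université Paris 13 (2006).

[3] F. Malgouyres, M. Nikolova, Average performance of the sparsest approximation using a general dictionary, arXiv:0803.0524.

[4] M. Kiderlen, W. Weil, Measure-valued valuations and mixed curvature measures of convex bodies, Geom. Dedicata 76 (1999).

[5] D. Hug, G. Last, On support measures in Minkowski spaces and contact distributions in stochastic geometry, Ann. Probab. 28 (2000).

[6] M. Lotz, M. B. McCoy, I. Nourdin, G. Peccati, J. A. Tropp, Concentration of the intrinsic volumes of a convex body, arXiv:1810.12412.

[7] A. Jaramillo, J. Melbourne, Quantitative limit theorems via relative log-concavity, arXiv:2210.11632.

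[8] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014).

[9] L. Goldstein, I. Nourdin, G. Peccati, Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula, arXiv:1411.6265.

[10] R. J. Tibshirani, J. Taylor, Degrees of freedom in lasso problems, Ann. Statist. 40 (2012).

[11] T. Milo, Combinatorial Dvoretzky theory, arXiv:2611.26253.

[12] P. C. Bellec, C.-H. Zhang, Second order Stein: SURE for SURE and other applications in high-dimensional inference, arXiv:1811.04121.

[13] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd ed., Cambridge University Press, 2014.

[14] U. Betke, Mixed volumes of polytopes, Arch. Math. 58 (1992).

[15] G. Paouris, P. Pivovarov, P. Valettas, On a quantitative reversal of Alexandrov's inequality, arXiv:1702.05762.

[16] A. D. Barbour, L. Holst, S. Janson, Poisson Approximation, Oxford University Press, 1992.

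[17] L. C. Evans, Partial Differential Equations, 2nd ed., American Mathematical Society, 2010.

[18] A. D. Barbour, P. Hall, On the rate of Poisson convergence, Math. Proc. Cambridge Philos. Soc. 95 (1984).

[19] B. Bollobás, I. Leader, Edge-isoperimetric inequalities in the grid, Combinatorica 11 (1991).
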